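\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}[section]
\newtheorem{propo}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\y}{\mathcal{O}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\CP}{\mathcal{C}^*}
\newcommand{\one}{\mathbf{1}}

\title{\large\textbf{Exact completely positive formulations of subquadratic order\\ for the Discrete Ordered Median Problem}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how large a matrix is needed to write the Discrete Ordered Median Problem (DOMP) on $n$ sites as a linear problem over the completely positive cone. The known formulation, which allows quadratic interaction costs, has order $3n^2+4n$. For the same model with integer data of $L\ge\log_2 n$ bits, we construct in polynomial time an exact formulation with two linear equations and order $O(\min\{n^{4/3}L^{1/3},n^2\})$. This order is optimal up to a constant factor among formulations whose feasible set generates a face of the cone, as those of Burer's type do. Without interaction costs the order drops to $O(n\log n+L)$. The quadratic assignment problem is covered as a special case of the general model.
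\end{abstract}

\section{Introduction}

In the discrete ordered median problem (DOMP) one opens $p$ facilities among $n$ sites, sorts the service costs of the clients, and minimizes a weighted sum of the sorted costs. Suitable weights give the $p$-median, the $p$-center and the trimmed mean problems, so a single model covers much of discrete Location Analysis, see \citet{NP2005}. The quadratic integer model of \citet{Nickel2001} was followed by several linear ones, among them those of \citet{Boland2006}, \citet{Marin2009} and \citet{Labbe2017}. Recently \citet{BN2026} gave unconstrained binary quadratic models for DOMP and related problems. Their model for the $p$-median case already has $n^2+n$ variables.

The conic approach is due to \citet{Puerto2018}, who built on \citet{Burer09}. He considered an extended DOMP, with arbitrary quadratic interactions among the ordering variables and among the allocation variables, and cast it as a linear problem over the completely positive matrices of order $3n^2+4n$. We write $\CP_m$ for the completely positive cone of order $m$, which consists of the finite sums of matrices $vv^T$ with $v\in\mathbb{R}^m_+$. The extended model contains the quadratic assignment problem (QAP), whose formulation by \citet{PR2009} has order $n^2$. All the difficulty of such a formulation lies in the conic constraint, so its order is the natural measure of its size. We know of no earlier exact formulation of order $o(n^2)$ for DOMP or for the QAP.

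Since the extended model has about $n^4$ coefficients, one might expect a matrix of order about $n^2$ to be unavoidable. Our aim is to show that it is not, and to find the right order. For integer data of $L\ge\log_2n$ bits the answer is
$$\Theta\big(\min\{n^{4/3}L^{1/3},\,n^2\}\big),$$
which is $\Theta(n^{4/3}\log^{1/3}n)$ for polynomially bounded data. The upper bound is an explicit construction. The lower bound holds, with arbitrary real coefficients, for all exact formulations whose feasible set generates a face of the cone. In this result allocations and positions are read from the matrix in binary notation. If the allocation and permutation matrices themselves must be linear functions of the matrix variable, as in \citet{Puerto2018}, the optimal order is $\Theta(\min\{n^{3/2}+n^{4/3}L^{1/3},n^2\})$. For the standard DOMP we reach order $O(n\log n+L)$, and $O(n^{3/2})$ for arbitrary real data.

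Several of our tools come from other settings. The conic lifting is that of \citet{Burer09}, in the two-equation form of \citet{AKK2014}. Networks were used to model permutations by \citet{Goemans2015} and, in binary quadratic models, by \citet{Friedl2026}. Storing a table in the digits of a coefficient is the idea behind bit extraction in neural networks \citep{BMM1998}, and we combine it with the classical Kronecker substitution. Reading a minimum from the leading term of a sum of powers goes back to \citet{Yuval1976}. Writing an indicator as the product of two indicators from shorter lists is used by \citet{ABCG2017}. The lower bounds use the counting of sign patterns \citep{Warren1968,GJ1995} and a dimension count of the kind found in \citet{Raz2010}. The main new steps are Lemma \ref{le:pair}, which evaluates all the interaction terms at once with few variables, and Lemma \ref{le:count}, which bounds the information held by an arbitrary face of $\CP_m$.

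Section \ref{s:def} states the problem and the notion of exactness, and models sorting by complementarity constraints. Section \ref{s:upper} constructs the formulations, the main result being Theorem \ref{th:main}. Section \ref{s:lower} proves the lower bounds, and Section \ref{s:remarks} lists what remains open.

\section{Definition of the problem and building blocks\label{s:def}}

\subsection{The problem and its exact formulations}

Let $S=\{1,\dots,n\}$ be the set of sites, let $1\le p<n$, and let $C=(c_{j\ell})$ be a nonnegative matrix whose entry $c_{j\ell}$ is the cost of serving client $j$ from site $\ell$. For $\X\subset S$ with $|\X|=p$ put $c_j(\X)=\min_{\ell\in\X}c_{j\ell}$, and let $c_{(1)}(\X)\le\dots\le c_{(n)}(\X)$ be these numbers in sorted order. Given $\lambda\in\mathbb{R}^n$, the \emph{standard} DOMP is to minimize
$$g(\X)=\sum_{k=1}^n\lambda_kc_{(k)}(\X).$$
It is usual to assume $\lambda\ge0$ and $c_{jj}=0$. Our constructions need neither assumption, and our lower bounds hold under both.

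The \emph{extended} DOMP of \citet{Puerto2018} has binary location, allocation and ordering variables $\y_\ell$, $X_{j\ell}$ and $P_{jk}$, and two more cost matrices $D$ and $H$:
\begin{align*}
\min\quad & f=\sum_{j,k,\ell}\lambda_kc_{j\ell}P_{jk}X_{j\ell}+\frac12\sum_{j,k,j',k'}d_{jkj'k'}P_{jk}P_{j'k'}+\frac12\sum_{j,\ell,j',\ell'}h_{j\ell j'\ell'}X_{j\ell}X_{j'\ell'}\\
\mbox{s.t.}\quad & \sum_\ell\y_\ell=p,\qquad \sum_\ell X_{j\ell}=1\quad\forall j,\qquad X_{j\ell}\le\y_\ell\quad\forall j,\ell,\\
& \sum_jP_{jk}=1\quad\forall k,\qquad\sum_kP_{jk}=1\quad\forall j,\\
& \sum_{j,\ell}c_{j\ell}X_{j\ell}P_{jk}\le\sum_{j,\ell}c_{j\ell}X_{j\ell}P_{j,k+1}\quad\forall k<n.
\end{align*}
We denote its feasible set by $\F$.\footnote{In \citet{Puerto2018} the variables $\y$ are relaxed to be nonnegative, and the constraints $X_{j\ell}\le\y_\ell$ are later aggregated into $\sum_jX_{j\ell}\le(n-p+1)\y_\ell$. Taken together, these two steps admit the point $X=P=I$, $\y_\ell=p/n$. We therefore keep $\y$ binary. Restoring this condition there changes the order by at most $O(n)$. None of our proofs depends on that formulation.}
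Let $\ell_j$ be the facility and $k_j$ the position of client $j$, so that $X_{j\ell_j}=P_{jk_j}=1$. Then
\begin{equation}\label{eq:f}
2f=2\sum_j\lambda_{k_j}c_{j\ell_j}+\sum_{j,j'}d_{jk_jj'k_{j'}}+\sum_{j,j'}h_{j\ell_jj'\ell_{j'}}.
\end{equation}
Let $\hat c_{j\ell}\in\{0,\dots,n^2-1\}$ be the number of entries of $C$ that are smaller than $c_{j\ell}$. The constraints involving $P$ say exactly that
\begin{equation}\label{eq:order}
(k_1,\dots,k_n)\mbox{ is a permutation of }S,\quad\mbox{and}\quad k_j<k_{j'}\ \Rightarrow\ r_j\le r_{j'},
\end{equation}
where $r_j=\hat c_{j\ell_j}$. For an integer $L\ge\log_2n$, an \emph{$L$-bit instance} is one in which all entries of $C,\lambda,D,H$ are integers of absolute value less than $2^L$.

A \emph{formulation of order $m$} is a problem $\min\{\langle G,\Phi\rangle:\Phi\in\R\}$, where $\R$ is a nonempty bounded intersection of $\CP_m$ with an affine subspace that does not contain the origin. We call it \emph{facial} if $\R$ generates a face of $\CP_m$. Equivalently, whenever $\sum_iv_iv_i^T\in\R$ with nonzero vectors $v_i\ge0$, every $v_iv_i^T$ is a positive multiple of a matrix in $\R$. This is the property on which the exactness proofs of \citet{Burer09}, in the bounded case, and \citet{Puerto2018} rest. Its general role is explained by \citet{KKT2019}.

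Let $\R^1$ be the set of matrices of rank one in $\R$. As the affine subspace misses the origin, some symmetric matrix $N$ satisfies $\langle N,\Phi\rangle=1$ on $\R$. In a facial formulation the multipliers above therefore add up to one, and $\R=\mathrm{conv}(\R^1)$.

A \emph{code} is an injective map $\chi$ from $\F$ to binary vectors of a fixed length. A facial formulation is \emph{exact for $\chi$} if there is a linear map $\pi$ such that
\begin{equation}\label{eq:exact}
\{(\pi(\Phi),\langle G,\Phi\rangle):\Phi\in\R^1\}=\{(\chi(x),f(x)):x\in\F\}.
\end{equation}
Since $\R=\mathrm{conv}(\R^1)$, exactness gives the two conclusions of \citet[Theorem 3.1]{Puerto2018}:
\begin{itemize}
\item[(i)] the formulation and the location problem have the same optimal value;
\item[(ii)] if $\Phi^*$ is optimal, then $\pi(\Phi^*)$ is a convex combination of codes of optimal solutions.
\end{itemize}
The \emph{full code} is $(\y,X,P)$ itself. The \emph{short code} lists $\y$ and the binary expansions of all $\ell_j$ and $k_j$, each with $\kappa=\lceil\log_2(n+1)\rceil$ digits. It is a linear function of the full code, so exactness for the full code implies exactness for the short one. For the standard DOMP, exactness means \eqref{eq:exact} with the pairs $(\y,g(\X))$ on the right, where $\y$ is the incidence vector of $\X$.

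\subsection{Sorting as a complementarity system}

A \emph{system} is a set of constraints
\begin{equation}\label{eq:system}
A\phi=b,\qquad\phi\ge0,\qquad\phi_i\phi_{i'}=0\quad\forall(i,i')\in E.
\end{equation}
It is \emph{proper} if replacing $b$ by $0$ leaves only the solution $\phi=0$. A \emph{form} is an affine function of $\phi$, and it is \emph{nonnegative} if it is so at every solution. We build systems from the empty one by three operations.
\begin{itemize}
\item[(B1)] Add a \emph{bit} $z$, that is, two variables with $z+\bar z=1$ and $z\bar z=0$. Then $\bar z$ is a bit as well.
\item[(B2)] Add the \emph{product} of a bit $z$ and a nonnegative form $u$, that is, two variables with $u'+u''=u$ and $u'\bar z=u''z=0$. Every solution has a unique extension, and in it $u'=zu$.
\item[(B3)] Add an equation between forms, or an inequality together with its slack variable.
\end{itemize}
Whenever new variables are added, their sum equals a form in the earlier ones. By induction, these operations preserve properness.

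A \emph{selector} is a list of bits constrained to add up to one. A \emph{$\tau$-bit integer} is a form $\beta=\sum_{t=0}^{\tau-1}2^tz_t$ in which the $z_t$ are bits. In that case $2^\tau-1-\beta=\sum_t2^t\bar z_t$ is also a $\tau$-bit integer. Given such a $\beta$, a constant $\theta>0$ and a nonnegative form $u$, the recursion
\begin{equation}\label{eq:shift}
u_0=u,\qquad u_{t+1}=u_t+(\theta^{2^t}-1)\,z_tu_t
\end{equation}
uses $\tau$ products, hence $2\tau$ new variables, and yields a form $u_\tau$ with value $\theta^\beta u$. We call this a \emph{shift}.

\begin{lemma}\label{le:perm}
Let $r_1,\dots,r_n$ be nonnegative forms. With $O(n\log n)$ new variables one can obtain forms $W_1,\dots,W_n$ with the following property. Over the extensions of any given solution, the values of $(W_1,\dots,W_n)$ are exactly the rearrangements of $(r_1,\dots,r_n)$.
\end{lemma}
\begin{proof}
Let $n'$ be the power of two with $n\le n'<2n$. \citet{Waksman1968} constructs an acyclic network with $n'$ inputs and at most $n'\log_2n'$ switches, each of which keeps or exchanges its two inputs, such that every permutation is realized by some setting of the switches. We model a switch with inputs $u,\tilde u$ by a bit $z$ and the products $zu$, $z\tilde u$. Its outputs are the nonnegative forms $u-zu+z\tilde u$ and $\tilde u-z\tilde u+zu$. Feed the network with $r_1,\dots,r_n$ and $n'-n$ zeros, and require the last $n'-n$ outputs to vanish. The first $n$ outputs are the required forms.
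\end{proof}

\begin{lemma}\label{le:order}
Let $k_j$ and $r_j$, $j\in S$, be forms that take integer values with $k_j\ge0$ and $0\le r_j<n^2$ at every solution. One can add $O(n\log n)$ variables so that a solution extends if and only if it satisfies \eqref{eq:order}.
\end{lemma}
\begin{proof}
Apply Lemma \ref{le:perm} to the forms $n^2k_j+r_j$ and impose
$$0\le W_1-n^2\le W_2-2n^2\le\dots\le W_n-n\cdot n^2\le n^2-1.$$
If these inequalities hold and input $j$ is sent to output $k$, then division by $n^2$ gives $k_j=k$ and $r_j=W_k-kn^2$. This implies \eqref{eq:order}. Conversely, under \eqref{eq:order} the inequalities hold when each input $j$ is sent to output $k_j$.
\end{proof}

\section{Completely positive reformulations of small order\label{s:upper}}

We begin with the passage from a system to a conic problem. It is known \citep{Burer09,AKK2014}, and we include the short proof. For a system \eqref{eq:system} with $m-1$ variables, write the vectors of $\mathbb{R}^m$ as $v=(v_0,\phi)$ and define the symmetric matrix $Q$ by
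$$v^TQv=\|A\phi-v_0b\|^2+2\sum_{(i,i')\in E}\phi_i\phi_{i'}.$$
All our formulations have the shape
\begin{equation}\label{CP}\tag{CP}
\min\ \langle G,\Phi\rangle\quad\mbox{s.t.}\quad\Phi_{00}=1,\quad\langle Q,\Phi\rangle=0,\quad\Phi\in\CP_m.
\end{equation}

\begin{propo}\label{pr:lift}
If the system is proper and has a solution, then \eqref{CP} is a facial formulation, and $\R^1$ consists of the matrices $\binom1\phi\binom1\phi^T$ where $\phi$ solves the system.
\end{propo}
\begin{proof}
We have $v^TQv\ge0$ for $v\ge0$. If $v_0=1$, equality holds exactly when $\phi$ is a solution. This describes $\R^1$. By properness and compactness, there is $\varepsilon>0$ with $v_0^2+v^TQv\ge\varepsilon\|v\|^2$ for all $v\ge0$. Hence feasible matrices have trace at most $1/\varepsilon$, and $\R$ is bounded. Finally, let $\sum_iv_iv_i^T$ be feasible, with nonzero $v_i\ge0$. Then $v_i^TQv_i=0$ for every $i$, so the first coordinate of $v_i$ is positive. Thus $v_i$ is a positive multiple of $(1,\phi)$ for a solution $\phi$.
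\end{proof}

On $\R^1$, every polynomial of degree at most two in $\phi$ is a linear function of $\Phi$. To prove exactness it therefore suffices to give a proper system, together with polynomials of degree at most two whose joint values at its solutions are exactly the pairs $(\chi(x),f(x))$. A first application needs no assumption on the data.

\begin{propo}\label{pr:real}
For arbitrary real data, the extended DOMP has a formulation \eqref{CP} of order $2n^2+O(n\log n)$ that is exact for the full code.
\end{propo}
\begin{proof}
Take bits $\y_\ell$ with sum $p$. Take nonnegative matrices of variables $X$ and $P$ in which every row adds up to one and any two entries of a row are complementary. Add $X_{j\ell}\bar\y_\ell=0$ for all $j,\ell$. This system is proper, and it makes $X$ and $P$ binary. Apply Lemma \ref{le:order} to $k_j=\sum_kkP_{jk}$ and $r_j=\sum_\ell\hat c_{j\ell}X_{j\ell}$. Now $(\y,X,P)$ ranges over $\F$, and $f$ is a quadratic polynomial in these variables.
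\end{proof}

To go below $n^2$ we must do without $X$ and $P$. Call a function $F$ on $\{0,\dots,q-1\}^\nu$ \emph{pairwise} if it is given as
$$F(x)=\sum_{i,i'=1}^\nu F_{ii'}(x_i,x_{i'})$$
with integer tables $F_{ii'}$. Its \emph{weight} is $\sum_{i,i'}\max|F_{ii'}|$. The next lemma cuts each table into $s\times s$ blocks and stores each block in the digits of one integer. Shifts then bring the $\nu^2$ relevant entries to the same digit position, where they add up. The displacement needed by the pair $(i,i')$ is a term depending on $i$ plus a term depending on $i'$. For this reason $2\nu$ shifts serve all the pairs, and only one number has to be expanded into bits.

\begin{lemma}\label{le:pair}
Let $s\le q$ be powers of two, let $w$ be a positive integer, and let $F$ be pairwise with weight less than $2^{w-1}$. Operations (B1)--(B3) give a system with
$$6\nu q/s+6\nu\log_2s+4s^2w$$
variables, and forms $x_1,\dots,x_\nu,y$, such that the values of $(x,y)$ at the solutions are exactly the pairs $(x,F(x))$ with $x\in\{0,\dots,q-1\}^\nu$. All coefficients are integers with $O(s^2w+\log q)$ binary digits.
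\end{lemma}
\begin{proof}
Put $B=2^w$. We add $\max|F_{ii'}|$ to every entry of $F_{ii'}$ and subtract the total from $y$ at the end. So we may assume
\begin{equation}\label{eq:nocarry}
F_{ii'}\ge0,\qquad\sum_{i,i'}\max F_{ii'}<B.
\end{equation}
Below, $\alpha,\alpha'$ range over $\{0,\dots,q/s-1\}$ and $\beta,\beta'$ over $\{0,\dots,s-1\}$. Define the constants
\begin{equation}\label{eq:R}
R_{i\alpha,i'\alpha'}=\sum_{\beta,\beta'}F_{ii'}(s\alpha+\beta,\,s\alpha'+\beta')\,B^{\beta+s\beta'}.
\end{equation}

For each $i$ add a selector $(a_{i\alpha})_\alpha$ and a $(\log_2s)$-bit integer $\beta_i$. Put $\alpha_i=\sum_\alpha\alpha\,a_{i\alpha}$ and $x_i=s\alpha_i+\beta_i$. The solutions so far correspond one to one to the points $x\in\{0,\dots,q-1\}^\nu$. Next build the nonnegative forms
\begin{align}
u_{i\alpha}&=a_{i\alpha}\,B^{s-1-\beta_i}&&\forall i,\alpha,\label{eq:u}\\
T_{i'}&=(B^s)^{s-1-\beta_{i'}}\sum_{\alpha'}a_{i'\alpha'}\Big(\sum_{i,\alpha}R_{i\alpha,i'\alpha'}\,u_{i\alpha}\Big)&&\forall i'.\label{eq:T}
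\end{align}
For each $i$, line \eqref{eq:u} takes one shift of the constant form $1$ and then $q/s$ products. For each $i'$, line \eqref{eq:T} takes $q/s$ products, since the inner sum is a nonnegative form, and then one shift. Thus the bits, line \eqref{eq:u} and line \eqref{eq:T} each use $2\nu q/s+2\nu\log_2s$ variables, and no solution is lost.

At a solution, the form $T=\sum_{i'}T_{i'}$ has the value
$$T=\sum_{i,i'}\sum_{\beta,\beta'}F_{ii'}(s\alpha_i+\beta,\,s\alpha_{i'}+\beta')\;B^{\,s^2-1+(\beta+s\beta')-(\beta_i+s\beta_{i'})}.$$
The map $(\beta,\beta')\mapsto\beta+s\beta'$ is a bijection onto $\{0,\dots,s^2-1\}$. Hence, for fixed $(i,i')$, the exponents are distinct integers in $[0,2s^2-2]$, and the exponent $s^2-1$ occurs exactly for $(\beta,\beta')=(\beta_i,\beta_{i'})$. After collecting equal powers of $B$, each coefficient is a sum of at most one entry from each table. By \eqref{eq:nocarry} it lies in $\{0,\dots,B-1\}$. These coefficients are therefore the digits of $T$ in base $B$. In particular $T<B^{2s^2}$, and the digit in position $s^2-1$ is $F(x)$.

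Finally add $2s^2w$ bits $\zeta_0,\zeta_1,\dots$ and the equation $T=\sum_\tau2^\tau\zeta_\tau$. Every solution extends in exactly one way, and the form $y=\sum_{\tau=0}^{w-1}2^\tau\zeta_{w(s^2-1)+\tau}$ equals $F(x)$. No coefficient exceeds $\max\{q,B^{2s^2}\}$ in absolute value.
\end{proof}

The Appendix writes this system out in full. We can now prove the main result.

\begin{thm}\label{th:main}
Every $L$-bit instance of the extended DOMP has a facial formulation \eqref{CP} of order
$$m=O\big(\min\{n^{4/3}L^{1/3},\,n^2\}\big)$$
that is exact for the short code. In particular, assertions (i) and (ii) hold. The matrices $G$ and $Q$ are rational, have $O(n^4L)$ binary digits in total, and can be computed in polynomial time.
\end{thm}
\begin{proof}
For $L>n^2$ use Proposition \ref{pr:real}, whose matrices have $O(n^4)$ entries of $O(L)$ digits. Assume $L\le n^2$. Put $q=2^\kappa$, so that $n<q\le2n$, and put $w=3L+3$. Let $s\ge1$ be the power of two with
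$$s\le(n^2/L)^{1/3}<2s.$$
Then $s\le q$. Consider the $\nu=5n$ arguments $x=(\y_j,\ell_j,k_j,r'_j,r''_j)_{j\in S}$, each in $\{0,\dots,q-1\}$. We use two pairwise functions of $x$. The first is $2f$, as written in \eqref{eq:f}. The second counts violated conditions:
$$V(x)=\sum_{j,\ell}[\ell_j=\ell\mbox{ and }\y_\ell=0]+\sum_j\big[r'_j\ne\lfloor\hat c_{j\ell_j}/n\rfloor\big]+\sum_j\big[r''_j\ne\hat c_{j\ell_j}\bmod n\big].$$
Here a bracket is $1$ if its condition holds and $0$ otherwise. In both functions, table entries with $\ell_j\notin S$ or $k_j\notin S$ are set to zero. Since $n\le2^L$, the weight of $2f$ is less than $2n2^{2L}+2n^22^L\le2^{w-1}$. The weight of $V$ is at most $n^2+2n<2^{w-1}$.

Apply Lemma \ref{le:pair} to both functions and equate the two copies of $x$. Then impose
$$\y_j\le1,\quad1\le\ell_j\le n\quad\forall j,\qquad\sum_j\y_j=p,\qquad V(x)=0.$$
These constraints hold exactly when $\y$ is the incidence vector of $p$ sites, every $\ell_j$ is one of these sites, and $r'_j,r''_j$ are the two digits of $\hat c_{j\ell_j}$ in base $n$. Apply Lemma \ref{le:order} to the forms $k_j$ and $r_j=nr'_j+r''_j$. The values of $(\y_j,\ell_j,k_j)_{j\in S}$ at the solutions now describe exactly the elements of $\F$. Lastly, equate each $\ell_j$ and each $k_j$ to a new $\kappa$-bit integer. The system is proper, and both the short code and $f$ are given by forms. Proposition \ref{pr:lift} yields an exact facial formulation.

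The number of variables is
$$O(n^2/s+s^2L+n\log n)=O(n^{4/3}L^{1/3}),$$
and the number of equations obeys the same bound. Each entry of $G$ and $Q$ has $O(s^2L)=O(n^{4/3}L^{1/3})$ digits, which gives $O(n^4L)$ digits in total. Every step is explicit and takes polynomial time.
\end{proof}

With $C=H=0$ every permutation is feasible, so Theorem \ref{th:main} applies to the QAP with a general cost array $D$. Note also that $Q+e_0e_0^T$ is strictly copositive, where $e_0$ is the first unit vector. The dual of \eqref{CP} therefore satisfies Slater's condition, and the optimal value of DOMP also equals
$$\sup\{y:\ G+\theta Q-y\,e_0e_0^T\mbox{ is copositive},\ \theta,y\in\mathbb{R}\}.$$

The next result restores the original variables $X$ and $P$ as entries of $\Phi$.

\begin{thm}\label{th:full}
Every $L$-bit instance of the extended DOMP has a facial formulation \eqref{CP} of order $O(\min\{n^{3/2}+n^{4/3}L^{1/3},\,n^2\})$ that is exact for the full code. It can be computed in polynomial time.
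\end{thm}
\begin{proof}
By Proposition \ref{pr:real} we may assume $L\le n^2$. Start from the system of Theorem \ref{th:main} and put $t=\lceil\sqrt n\,\rceil$. For each $j$ add two selectors $(a_{j\alpha})$ and $(a'_{j\gamma})$, indexed by $\{0,\dots,t-1\}$, and the equation
$$\ell_j-1=t\sum_\alpha\alpha\,a_{j\alpha}+\sum_\gamma\gamma\,a'_{j\gamma}.$$
Every solution extends uniquely, and $X_{j\ell}=a_{j\alpha}a'_{j\gamma}$ for $\ell-1=t\alpha+\gamma$. This is a polynomial of degree two. Treat $k_j$ and $P_{jk}$ in the same way. In all we have added $8nt$ variables.
\end{proof}

For the standard problem we can do much better, because the cheapest open facility of a client can be detected from the magnitude of a single form.

\begin{thm}\label{th:standard}
Every $L$-bit instance of the standard DOMP has an exact facial formulation \eqref{CP} of order $O(n\log n+L)$, computable in polynomial time. For arbitrary real data there is one of order $O(n^{3/2})$.
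\end{thm}
\begin{proof}
Take bits $\y_\ell$ with sum $p$, and let $\X$ be the set they describe. For each client $j$, list the sites as $\sigma_j(0),\dots,\sigma_j(n-1)$ by nondecreasing cost $c_{j\ell}$. Let $\rho_j$ be the least index with $\sigma_j(\rho_j)\in\X$, so that $c_j(\X)=c_{j\sigma_j(\rho_j)}$.

For an $L$-bit instance put $\Gamma=2^L$ and $B=16\Gamma^3$, and consider the nonnegative forms
$$u_j=\sum_{i=0}^{n-1}B^{-i}\,(\Gamma+c_{j\sigma_j(i)})\,\y_{\sigma_j(i)}.$$
The first nonzero term has index $\rho_j$. Hence
$$B^{\rho_j}u_j=\Gamma+c_j(\X)+\varepsilon_j,\qquad0\le\varepsilon_j\le\frac{2\Gamma}{B-1}\le\frac1{4\Gamma^2}.$$
This number lies in $[\Gamma,2\Gamma]$, because $c_j(\X)\le\Gamma-1$. As $B>2$, no other integer power of $B$ moves $u_j$ into that interval. Add a $\kappa$-bit integer $\beta_j$, build $B^{\beta_j}u_j$ by a shift, and impose
$$\Gamma\le B^{\beta_j}u_j\le2\Gamma.$$
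This holds exactly when $\beta_j=\rho_j$, and then the form $r_j=B^{\beta_j}u_j-\Gamma$ equals $c_j(\X)+\varepsilon_j$.

Apply Lemma \ref{le:perm} to $r_1,\dots,r_n$ and impose $W_1\le\dots\le W_n$. Order statistics are monotone and commute with adding a constant to all entries, so $0\le W_k-c_{(k)}(\X)\le1/(4\Gamma^2)$. Since $\sum_k|\lambda_k|\le n\Gamma\le\Gamma^2$, we obtain
$$\Big|\sum_k\lambda_kW_k-g(\X)\Big|\le\frac14.$$
It remains to remove this error. The value $g(\X)$ is an integer with $|g(\X)|<\Gamma^3$. Add a $(3L+1)$-bit integer $\beta$, put $y=\beta-\Gamma^3$, and impose $-1/4\le y-\sum_k\lambda_kW_k\le1/4$. The choice $y=g(\X)$ is possible, and no other integer is. We have used $O(n\log n+L)$ variables, and Proposition \ref{pr:lift} with objective $y$ proves the first assertion.

For real data use instead $u_j=\sum_i3^{-i}\y_{\sigma_j(i)}$ and impose $1\le3^{\beta_j}u_j\le2$. This again means $\beta_j=\rho_j$. With $t=\lceil\sqrt n\,\rceil$, add two selectors of length $t$ and the equation $\beta_j=t\sum_\alpha\alpha\,a_{j\alpha}+\sum_\gamma\gamma\,a'_{j\gamma}$. Then $t$ products give the form
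$$r_j=\sum_\alpha a_{j\alpha}\Big(\sum_{\gamma:\ t\alpha+\gamma<n}c_{j\sigma_j(t\alpha+\gamma)}\,a'_{j\gamma}\Big),$$
whose value is exactly $c_j(\X)$. Sort as before and take $\sum_k\lambda_kW_k$ as the objective. This system has $O(n^{3/2})$ variables.
\end{proof}

\section{Lower bounds on the order of a reformulation\label{s:lower}}

We now show that Theorems \ref{th:main} and \ref{th:full} cannot be improved within the class of facial formulations. In this section a formulation may have any number of equations and arbitrary real coefficients, and both it and the map $\pi$ may depend on the instance in any way.

We use the following consequence of the theorem of \citet{Warren1968}, see \citet{GJ1995}. A list of $\xi\ge1$ real polynomials of degree at most $\delta\ge1$ in $\eta$ variables takes at most $(8\mathrm{e}\delta\xi)^\eta$ sign patterns in $\{-,0,+\}^\xi$. A face of $\CP_m$ need not be defined by a single equation, so we cannot simply count the coefficients of a formulation of type \eqref{CP}. The proof below replaces the face by one quadratic inequality that carries the same discrete information.

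\begin{lemma}\label{le:count}
Let $m,\tau\ge1$ be integers. Consider the sets $Y\subseteq\{0,\dots,2^\tau-1\}$ that can be written as $Y=\{\langle M,\Phi\rangle:\Phi\in\R^1\}$, where $M$ is symmetric and $\R$ is the feasible set of a facial formulation of order at most $m$. Each such set has fewer than $2^m$ elements, and there are at most $2^{O(m^2(m+\tau))}$ such sets.
\end{lemma}
\begin{proof}
It suffices to treat order exactly $m$. Let $\Delta=\{v\in\mathbb{R}^m_+:\one^Tv=1\}$, and let $Z$ be the set of $v\in\Delta$ such that $vv^T$ is a positive multiple of a matrix in $\R$. It is compact, being the image of the compact set $\R^1$ under $\Phi\mapsto\Phi\one/(\one^T\Phi\one)$. Choose a symmetric $N$ with $\langle N,\Phi\rangle=1$ on $\R$, and put $\psi(v)=v^TMv/v^TNv$ wherever $v^TNv>0$. Then $\psi(Z)=Y$, and $Z$ is contained in the relatively open set
$$U=\{v\in\Delta:\ v^TNv>0,\ \mathrm{dist}(\psi(v),Y)<1/3\}.$$

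\emph{Step 1: one quadratic inequality.} The compact sets $\mathrm{conv}\{vv^T:v\in Z\}$ and $\mathrm{conv}\{vv^T:v\in\Delta\setminus U\}$ are disjoint. Indeed, a matrix of the first set is a positive multiple of a matrix in $\R$. As the formulation is facial, every representation of it as a positive combination of matrices $vv^T$, $v\in\Delta$, uses only points of $Z$. Both sets lie in the hyperplane $\one^T\Phi\one=1$, so strict separation gives a symmetric matrix $K$ with
\begin{equation}\label{eq:sep}
v^TKv<0\quad\forall v\in Z,\qquad v^TKv>0\quad\forall v\in\Delta\setminus U.
\end{equation}
If $U=\Delta$, any negative definite $K$ will do. By compactness, \eqref{eq:sep} survives small perturbations. We may thus assume that all principal submatrices of $K$ are nonsingular.

\emph{Step 2: recovering $Y$.} For a nonempty index set $I$, let $v^I$ be the vector that vanishes outside $I$ and satisfies $K_{II}v^I_I=-\one$. Call $I$ \emph{admissible} if $v^I_i>0$ for all $i\in I$. In that case $(v^I)^TKv^I=-\one^Tv^I<0$, so $v^I/\one^Tv^I\in U$ by \eqref{eq:sep}. Hence $\psi(v^I)$ is at distance less than $1/3$ from a unique $y(I)\in Y$. We claim that
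\begin{equation}\label{eq:Y}
Y=\{y(I):I\mbox{ admissible}\}.
\end{equation}
Let $y\in Y$. The set $\{v\in\Delta:v^TKv\le0\}$ is a compact subset of $U$. So its part defined by $|\psi(v)-y|\le1/3$ is compact too, and it contains a point of $Z$. Let $v$ minimize $v^TKv$ on this part, and let $\mu<0$ be the minimum. Since $v\in U$ and $Y$ consists of integers, $|\psi(v)-y|<1/3$. Both defining inequalities are thus strict at $v$, and $v$ is a local minimizer of the quadratic form on $\Delta$. If $I$ is the support of $v$, stationarity shows that $K_{II}v_I$ is a multiple of $\one$. Multiplying by $v_I^T$ gives $K_{II}v_I=\mu\one$. Therefore $v=-\mu v^I$, the set $I$ is admissible, and $y(I)=y$. This proves \eqref{eq:Y}, and with it $|Y|<2^m$.

\emph{Step 3: counting.} By Cramer's rule, the entries of $u^I=\det(K_{II})\,v^I$ are polynomials of degree at most $m-1$ in the entries of $K$. Consider, for all $I$, the polynomials
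$$\det(K_{II})\,u^I_i\quad(i\in I),\qquad(u^I)^T\big(M-(y+\tfrac12)N\big)u^I\quad(y=0,\dots,2^\tau-1).$$
The signs of the first family decide whether $I$ is admissible. If it is, the second family has the signs of $\psi(v^I)-y-\frac12$, and these determine $y(I)$. By \eqref{eq:Y}, the sign pattern determines $Y$. There are at most $2^m(m+2^\tau)$ polynomials, of degree at most $2m$, in the $3m(m+1)/2$ entries of $K$, $M$ and $N$. Warren's bound gives $2^{O(m^2(m+\tau))}$ patterns.
\end{proof}

\begin{thm}\label{th:lower}
There are absolute constants $\gamma>0$ and $n_0$ such that the following hold for all $n\ge n_0$, $2\le p<n$ and $L\ge\log_2n$.
\begin{itemize}
\item[(a)] For some $L$-bit instance of the extended DOMP, every facial formulation that is exact for the short code has order at least $\gamma\min\{n^{4/3}L^{1/3},\,n^2\}$.
\item[(b)] For the same instance, every facial formulation that is exact for the full code has order at least $\gamma\min\{n^{3/2}+n^{4/3}L^{1/3},\,n^2\}$.
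\item[(c)] For every instance of the standard DOMP, every exact facial formulation has order greater than $\log_2\binom np$.
\end{itemize}
\end{thm}
\begin{proof}
(a) Let $t=\lfloor n/2\rfloor$, $J=\{1,\dots,t\}$ and $J'=\{t+1,\dots,2t\}$. Take $C=0$, $D=0$ and $\lambda=0$. For $j,\ell\in J$ and $j',\ell'\in J'$, choose $h_{j\ell j'\ell'}=h_{j'\ell'j\ell}$ freely in $\{0,\dots,2^L-1\}$, and let all other entries of $H$ vanish. This gives $2^{t^4L}$ instances with a common feasible set and objective
$$f=\sum_{j,\ell\in J}\ \sum_{j',\ell'\in J'}h_{j\ell j'\ell'}X_{j\ell}X_{j'\ell'}.$$
For each such $(j,\ell,j',\ell')$ fix a \emph{test solution} as follows. Open $\ell$, $\ell'$ and $p-2$ other sites. Allocate $j'$ and the clients of $J\setminus\{j\}$ to $\ell'$, allocate all other clients to $\ell$, and take $P=I$. Then $j$ is the only client of $J$ served from $J$, and $j'$ is the only client of $J'$ served from $J'$. So the value of this solution is $h_{j\ell j'\ell'}$, and different instances have different functions $f$ on $\F$.

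The short code has length $\omega=n+2n\kappa$. Associate with each instance the set
$$Y=\Big\{\sum_{i=1}^{\omega}2^{i-1}\chi_i(x)+2^\omega f(x):\ x\in\F\Big\}\subseteq\{0,\dots,2^\tau-1\},\qquad\tau=\omega+2\kappa+L.$$
It determines $f$, so different instances give different sets. Suppose that every instance has an exact facial formulation of order at most $m$. By \eqref{eq:exact}, each $Y$ is then the image of some $\R^1$ under a linear function. Lemma \ref{le:count} yields
$$n^4L=O\big(m^2(m+L+n\log n)\big).$$
If both $m$ and $L$ were less than $n\log n$, this would give $n^4=O(n^3\log^3n)$, which is false for large $n$. Hence $n^4L=O(m^3+m^2L)$. It follows that $m=\Omega(n^{4/3}L^{1/3})$ or $m=\Omega(n^2)$.

(b) The bound in (a) applies to the full code as well, so it suffices to show $m=\Omega(n^{3/2})$ and to decrease $\gamma$. Since $C=0$, every permutation $\sigma$ of $S$ occurs in a feasible solution. By \eqref{eq:exact} there are symmetric matrices $M_{jk}$ and vectors $v_\sigma\in\mathbb{R}^m$ such that $v_\sigma^TM_{jk}v_\sigma$ is $1$ if $\sigma(j)=k$ and $0$ otherwise. The polynomial $\prod_jv^TM_{j\sigma(j)}v$ has degree $2n$, equals $1$ at $v_\sigma$, and vanishes at $v_{\sigma'}$ for $\sigma'\ne\sigma$. These $n!$ polynomials are therefore linearly independent, and
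$$\Big(\frac n{\mathrm{e}}\Big)^n\le n!\le\binom{m+2n}{2n}\le\Big(\frac{\mathrm{e}(m+2n)}{2n}\Big)^{2n}.$$
This gives $m\ge2(n/\mathrm{e})^{3/2}-2n$.

(c) The function $\sum_\ell2^{\ell-1}\y_\ell$ is linear in $\Phi$ and takes $\binom np$ nonnegative integer values on $\R^1$. By Lemma \ref{le:count}, $\binom np<2^m$.
\end{proof}

Condition \eqref{eq:exact} asks a formulation to represent all feasible solutions. The exponent $4/3$ remains necessary if it only has to represent the optimal ones.

\begin{propo}\label{pr:opt}
For large $n$ and $2\le p<n$, there is an instance of the extended DOMP with data in $\{0,1\}$ that has the following property. If a linear map sends the optimal rank-one matrices of a facial formulation onto the short codes of the optimal solutions, then the formulation has order $\Omega(n^{4/3})$.
\end{propo}
\begin{proof}
The optimal set of a facial formulation is again the feasible set of a facial formulation. Indeed, it is obtained by adding one equation, and a convex combination of feasible matrices with positive weights is optimal only if all of them are. Use the instances from the proof of Theorem \ref{th:lower}(a) with $h_{j\ell j'\ell'}\in\{0,1\}$. Their optimal value is $0$, attained by allocating all clients to one site. A test solution is optimal exactly when its coefficient is $0$, so these $2^{t^4}$ instances have different sets of optimal solutions. If all of them had formulations as stated of order at most $m$, then Lemma \ref{le:count}, applied to the optimal sets and to $\sum_i2^{i-1}\chi_i$, would give $n^4=O(m^2(m+n\log n))$. Hence $m=\Omega(n^{4/3})$.
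\end{proof}

\section{Concluding remarks\label{s:remarks}}

Theorems \ref{th:main}, \ref{th:full} and \ref{th:lower} determine, up to constant factors, the worst-case order of an exact facial formulation of the extended DOMP. They do so for both codes, every $2\le p<n$ and every precision $L\ge\log_2n$. For the standard DOMP with $p=\lfloor n/2\rfloor$ and $L=O(n\log n)$, the least order lies between $n-O(\log n)$ and $O(n\log n)$, and we have not closed this logarithmic gap. We also do not know whether formulations that are not facial can be smaller.

The results are asymptotic and concern the size of the cone. The reduction is obtained by moving the data into the constraints, in the form of long coefficients. Although the total length stays $O(n^4L)$, we make no claim about the numerical behaviour of these formulations or about the strength of their semidefinite relaxations. Finally, Lemma \ref{le:pair} uses nothing specific to DOMP, so it is available for other location models with pairwise costs, such as single allocation hub location.

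\section*{Appendix: An explicit form of the system in Lemma \ref{le:pair}}

Assume \eqref{eq:nocarry}, with $B=2^w$, and let $R$ be as in \eqref{eq:R}. The indices range over $1\le i\le\nu$, $0\le\alpha<q/s$, $0\le t<\log_2s$ and $0\le\tau<2s^2w$. All variables are nonnegative. The bits, shifts and products are
\begin{align*}
&a_{i\alpha}+\bar a_{i\alpha}=z_{it}+\bar z_{it}=\zeta_\tau+\bar\zeta_\tau=1,&&a_{i\alpha}\bar a_{i\alpha}=z_{it}\bar z_{it}=\zeta_\tau\bar\zeta_\tau=0,\\
&\xi_{it}+\bar\xi_{it}=1+\sum_{t'<t}(B^{2^{t'}}-1)\,\xi_{it'},&&\xi_{it}z_{it}=\bar\xi_{it}\bar z_{it}=0,\\
&u_{i\alpha}+\bar u_{i\alpha}=1+\sum_t(B^{2^t}-1)\,\xi_{it},&&u_{i\alpha}\bar a_{i\alpha}=\bar u_{i\alpha}a_{i\alpha}=0,\\
&\eta_{i\alpha}+\bar\eta_{i\alpha}=\sum_{i',\alpha'}R_{i'\alpha',i\alpha}\,u_{i'\alpha'},&&\eta_{i\alpha}\bar a_{i\alpha}=\bar\eta_{i\alpha}a_{i\alpha}=0,\\
&\omega_{it}+\bar\omega_{it}=\sum_\alpha\eta_{i\alpha}+\sum_{t'<t}(B^{s2^{t'}}-1)\,\omega_{it'},&&\omega_{it}z_{it}=\bar\omega_{it}\bar z_{it}=0.
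\end{align*}
The second and third lines build \eqref{eq:u}, and the last two build \eqref{eq:T}. The remaining equations are
$$\sum_\alpha a_{i\alpha}=1\quad\forall i,\qquad\sum_{i,\alpha}\eta_{i\alpha}+\sum_{i,t}(B^{s2^t}-1)\,\omega_{it}=\sum_\tau2^\tau\zeta_\tau.$$
The arguments and the value of $F$ are then given by
$$x_i=s\sum_\alpha\alpha\,a_{i\alpha}+\sum_t2^tz_{it},\qquad F(x)=\sum_{\tau=0}^{w-1}2^\tau\zeta_{w(s^2-1)+\tau}.$$

\end{document}
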